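# Topological entropy of switched networks of scalar subsystems: a sharp threshold at half the gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known network-level bounds for topological entropy multiply the dimension of a system by a growth rate computed from its interconnection gains. For switched networks of scalar subsystems, the Euclidean version of this bound is shown to hold with every gain halved, up to a remainder controlled by the Frobenius norms of the gain matrices. The factor $1/2$ is optimal: binary codes yield smooth, globally Lipschitz networks with unbounded solutions for which any smaller factor fails. For $n$ subsystems with damping $\gamma$ and all-to-all gains $1/n$, the earlier bounds are of order $n$ whenever $\gamma<1$. The largest possible entropy is in fact bounded independently of $n$ when $\gamma>1/2$. When $\gamma=1/2-\eta\in[0,1/2)$ and $n$ is large, it equals $n\eta^3$ up to constants and a factor $\log(1/\eta)$.

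## I. Introduction

Topological entropy measures how quickly the number of distinguishable solutions of a dynamical system grows with the observation time [1], [2]. In control theory, it is closely tied to the data rates needed for stabilization and state estimation [3], [4]. For switched linear systems, it has been bounded in terms of the fractions of time spent in each mode [5].

For a large interconnected system, one often knows only an expansion rate for each subsystem and a gain for each link. Collect the rates in a diagonal matrix $D$ and the gains in a nonnegative matrix $B$. Liberzon [6] bounded the entropy by $n\max\{\lambda_{\max}(D+B),0\}$, where $n$ is the dimension. Yang, Liberzon, and Hespanha [7] obtained a bound for switched systems in which the eigenvalue is replaced by a time average of matrix measures. Yang and Liberzon [8] treated general time-varying systems. All these bounds charge each of the $n$ directions with the fastest rate at which two solutions can separate.

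Bounds based on linearization, such as [4], [9], can be much smaller when solutions stay in a compact set. The bounds in [6]–[8] make no such assumption, and without compactness even Ruelle's inequality can fail [10].

The main objective of this paper is to determine how far the network-level bound of [7] can be improved, without assuming compactness, when the subsystems are scalar. Two solutions can use the full gains to separate. We show that a large family of solutions can use only half of them, and that one half can be approached.

After the preliminaries in Section II, we show in Section III that $B$ can be replaced by $B/2$. The remainder is $o(n)$ if each subsystem has bounded total gain and the individual gains tend to zero.

In Section IV, we construct networks showing that no factor below $1/2$ is possible. For time-invariant all-to-all networks, we also prove that the worst-case entropy per subsystem vanishes at the threshold with exponent three, in the limit of large $n$. Section V gives examples, Section VI contains the proofs, and Section VII concludes.

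Several ingredients are borrowed. The constant $1/2$ has the same origin as in Plotkin's bound for binary codes [11]. The construction uses Gilbert's greedy codes [12] and McShane's extension formula [13]. The nearly matching upper bound uses a form of the classical $O(\eta^2\log(1/\eta))$ bound on code rates [14], [15], which we derive from Welch's argument [16]. Our measure of spread is the functional $J_1$ of Bobkov and Ledoux [17]. Passing to a concentrated measure at a small cost in entropy is in the spirit of Austin [18] and Eldan [19].

*Notations:* The vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product or the product of measures. For a square matrix $A$, $\|A\|_F$ is the Frobenius norm, $\lambda_{\max}(A)$ is the largest real part of an eigenvalue, and $\mu(A):=\lambda_{\max}((A+A^\top)/2)$ is the Euclidean matrix measure. We write $U_N:=(\mathbf 1\mathbf 1^\top-I)/N\in\mathbb R^{N\times N}$, so that $\|U_N\|_F\le1$. Shannon entropy is $H$ and relative entropy is $\mathrm{KL}$. Logarithms are natural.

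## II. Preliminaries

Let $f_p=(f_p^1,\dots,f_p^n)$, $p\in\mathcal P$, be finitely many $C^1$ vector fields on $\mathbb R^n$, called modes. We study the switched network of scalar subsystems
$$\dot x_i=f_\sigma^i(x_1,\dots,x_n),\qquad i\in\{1,\dots,n\}.\tag{1}$$
The switching signal $\sigma:[0,\infty)\to\mathcal P$ is right-continuous and has finitely many switches on bounded intervals. The solution from $x$ is $\xi_\sigma(t,x)$.

### A. Entropy definition

Let $K\subset\mathbb R^n$ be a compact initial set with nonempty interior. A set $E\subset K$ is *$(T,\varepsilon)$-separated* if any two distinct $x,x'\in E$ satisfy $|\xi_\sigma(t,x)-\xi_\sigma(t,x')|_\infty\ge\varepsilon$ for some $t\in[0,T]$. With $\mathrm{sep}(T,\varepsilon)$ the largest cardinality of such a set, the topological entropy is
$$h(f_\sigma,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log \mathrm{sep}(T,\varepsilon).$$
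It is unaffected by linear changes of coordinates.

### B. Active rates and network data

As in [7], $\tau_p(t)$ is the time spent in mode $p$ during $[0,t]$, and $\rho_p(t):=\tau_p(t)/t$ is its active rate. For constants $c_p$, we write
$$\mathrm{av}_\sigma[c_p]:=\limsup_{t\to\infty}\sum_{p\in\mathcal P}c_p\rho_p(t).$$

The *network data* are diagonal matrices $D_p=\mathrm{diag}(d_p^1,\dots,d_p^n)$ and nonnegative matrices $B_p=[b_p^{ij}]$ with zero diagonal. The modes are *admissible* if, on $\mathbb R^n$,
$$\partial_if_p^i\le d_p^i,\qquad|\partial_jf_p^i|\le b_p^{ij}\quad(j\ne i).$$
Integrating along a segment gives
$$x_i\ge x_i'\implies f_p^i(x)-f_p^i(x')\le d_p^i(x_i-x_i')+\sum_jb_p^{ij}|x_j-x_j'|.\tag{2}$$
In particular, (1) is forward complete. Also, there is an $L\ge0$ such that the $\infty$-distance between two solutions grows by a factor of at most $e^{L\tau}$ in time $\tau$.

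For admissible modes, the bound of [7, Sec. IV-A] with the Euclidean network norm gives
$$h(f_\sigma,K)\le n\max\{\mathrm{av}_\sigma[\mu(D_p+B_p)],\,0\}.\tag{3}$$

## III. Entropy of general switched networks

The following result is proved in Subsection VI-C.

**Theorem 1.** *Given network data and a switching signal $\sigma$, let*
$$\Lambda:=\mathrm{av}_\sigma\big[\mu(D_p+\tfrac12B_p)\big],\qquad\Gamma:=\mathrm{av}_\sigma\big[\|B_p\|_F^2\big].$$
*For all admissible modes, all initial sets $K$, and all $\delta>0$, the entropy of (1) satisfies*
$$h(f_\sigma,K)\le n\max\{\Lambda+\delta,\,0\}+\frac{\Gamma\log2}{\delta}.\tag{4}$$

Minimizing $n\delta+\Gamma\log2/\delta$, or taking $\delta=-\Lambda$, gives two simpler bounds.

**Corollary 1.** *Under the same assumptions,*
$$h(f_\sigma,K)\le n\max\{\Lambda,0\}+2\sqrt{n\Gamma\log2}.\tag{5}$$
*If $\Lambda<0$, then also*
$$h(f_\sigma,K)\le\Gamma\log2/|\Lambda|.\tag{6}$$

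*Remark 1.* Suppose that each $B_p$ has row sums at most $b$ and entries at most $b/k$. Then $\Gamma\le nb^2/k$, and (5) gives $h(f_\sigma,K)/n\le\max\{\Lambda,0\}+1.67\,b/\sqrt k$. Thus the remainder per subsystem is small whenever each subsystem has many weak links, whatever the graph. For networks with a few strong links, (3) may be the better bound.

*Remark 2.* The proof uses only the inequality (2) along pairs of solutions. It needs no compact invariant set, dwell time, or bound on second derivatives.

## IV. Entropy of networks with all-to-all structure

### A. Interconnected groups

Consider $m\ge1$ groups of $N$ scalar subsystems each, so that $n=mN$. Let the data be
$$D_p=\bar D_p\otimes I_N,\qquad B_p=\bar B_p\otimes U_N,\tag{7}$$
where $\bar D_p\in\mathbb R^{m\times m}$ is diagonal and $\bar B_p\in\mathbb R^{m\times m}$ is nonnegative. The diagonal of $\bar B_p$ describes the coupling within groups. The following result is proved in Subsection VI-D.

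**Theorem 2.** *Let $0<\theta\le1/24$, $\kappa:=1/2-6\theta$, and $N\ge8/\theta^2$. There are $C^\infty$, globally Lipschitz modes, admissible for (7), with the following property. Let $\sigma$ be any switching signal for which*
$$\dot w=(\bar D_\sigma+\kappa\bar B_\sigma)w$$
*has an entrywise positive solution with $\liminf_{t\to\infty}t^{-1}\log w_k(t)>0$ for every $k$. Then, for every sufficiently large cube $K$ centered at the origin,*
$$h(f_\sigma,K)\ge\frac{\theta^2N}{4\log(1/\theta)}\limsup_{t\to\infty}\frac{\log|w(t)|_\infty}{t}.\tag{8}$$

For a single mode, Theorems 1 and 2 decide when the entropy can be proportional to the size of the network.

**Corollary 2.** *Consider (7) with one mode, and suppose that $m=1$ or $\bar B$ is irreducible. Let $\lambda:=\lambda_{\max}(\bar D+\frac12\bar B)$. As $N\to\infty$, the supremum of the entropy over admissible vector fields and initial sets is $O(1)$ if $\lambda<0$, is $O(\sqrt N)$ if $\lambda=0$, and is $\Theta(N)$ if $\lambda>0$.*

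*Proof.* Let $l$ and $r$ be positive left and right Perron vectors of $\bar D+\frac12\bar B$. Multiply the states in group $k$ by $\sqrt{l_k/r_k}$. The new data again have the form (7), and their left and right Perron vectors coincide. Hence $\mu(\bar D+\frac12\bar B)=\lambda$ for the new data. Since $U_N$ has operator norm at most one, $\mu(D+\frac12B)\le\lambda$. Moreover, $\|B\|_F\le\|\bar B\|_F$. The upper bounds now follow from Corollary 1.

If $\lambda>0$, choose $\theta$ so small that $\lambda_{\max}(\bar D+\kappa\bar B)>0$. Then apply Theorem 2 with $w(0)$ a Perron vector of this matrix. ∎

*Remark 3.* Given $0\le\kappa'<1/2$, choose $\gamma\in(\kappa',1/2)$, $D=-\gamma I$, and $B=U_n$. Then $\mu(D+\kappa'B)\le\kappa'-\gamma<0$ and $\|B\|_F\le1$, while the entropy can be of order $n$. Therefore each of (4)–(6) becomes false if $1/2$ is replaced by $\kappa'$, even if its right-hand side is multiplied by an arbitrary constant.

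### B. A single group

Let $h_n^*(\gamma)$ be the supremum of the entropy over all initial sets and all time-invariant vector fields admissible for $D=-\gamma I$ and $B=U_n$. By (6),
$$h_n^*(\gamma)\le\frac{\log2}{\gamma-1/2}\qquad\text{for }\gamma>1/2.$$
The next result describes the other side of the threshold. It is proved in Subsection VI-E.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\eta\le1/2$,*
$$h_n^*(\tfrac12-\eta)\le C\Big(n\eta^3\log\frac1\eta+\frac1\eta\Big).\tag{9}$$
*If $n\ge1152/\eta^2$, then also*
$$h_n^*(\tfrac12-\eta)\ge\frac{n\eta^3}{1152\log(12/\eta)}.\tag{10}$$

As $h_n^*$ is nonincreasing, the choice $\eta=(n\log n)^{-1/4}$ in (9) gives $h_n^*(1/2)=O((n\log n)^{1/4})$.

The construction also shows that the factor $n$ in the general bound of [7, Sec. III] cannot be replaced by the number of expanding directions.

**Corollary 3.** *For all large $n$, there are a $C^\infty$, globally Lipschitz vector field $f$ on $\mathbb R^n$ and a cube $K$ with $h(f,K)\ge3\cdot10^{-6}\,n$, such that the following holds at every point. The symmetric part of the Jacobian has fewer than $16$ positive eigenvalues, and their sum is at most $1$.*

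*Proof.* For $\eta=1/4$, the vector field that proves (10) is $f(x)=-x/4+g(x)$, with $g$ from Lemma 4 below. The Jacobian of $g$ has Frobenius norm at most one. The eigenvalues in question are therefore $\lambda_i-1/4$ with $\sum_i\lambda_i^2\le1$. Both claims follow, since $\lambda_i-1/4\le\lambda_i^2$. ∎

*Remark 4.* On a compact invariant set, the maximum of this eigenvalue sum bounds the entropy; see, e.g., [4]. It is thus essential in Corollary 3 that solutions are unbounded, as [6]–[8] allow.

## V. Examples

**Example 1.** For the single group of Subsection IV-B and large $n$, the bounds compare as follows, where $c$ and $C$ are positive absolute constants.

| Damping | Bound from [6]–[8] | Result for $h_n^*(\gamma)$ |
|---|---|---|
| $1/2<\gamma<1$ | $(1-\gamma)n-1$ | at most $\log2/(\gamma-1/2)$ |
| $\gamma=1/2$ | $n/2-1$ | at most $C(n\log n)^{1/4}$ |
| $\gamma=1/2-\eta\in[0,1/2)$ | $(1/2+\eta)n-1$ | between $cn\eta^3/\log(1/\eta)$ and $Cn\eta^3\log(1/\eta)$ |

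**Example 2.** Let $D_1=D_2=-I$, $B_1=3U_n$, and $B_2=0$, so that the links are switched on and off. Suppose that $\rho_1(t)\to\rho$. The bound (3) is of order $n$ as soon as $\rho>1/3$. The true threshold is $2/3$: by (6), the entropy is bounded uniformly in $n$ if $\rho<2/3$, and by Theorem 2 it can be of order $n$ if $\rho>2/3$. For $\rho=1/2$ and $n\ge3$, (3) gives $(n-3)/2$, whereas (6) gives at most $18\log2<12.5$.

## VI. Proofs of main results

We first state five lemmas, whose proofs are in the Appendix.

### A. Spread of a finite configuration

A *configuration* for data $(D,B)$ consists of a finite set $E$, positions $x^a\in\mathbb R^n$, and velocities $v^a\in\mathbb R^n$ for $a\in E$, such that
$$x_i^a\ge x_i^{a'}\implies v_i^a-v_i^{a'}\le d^i(x_i^a-x_i^{a'})+\sum_jb^{ij}|x_j^a-x_j^{a'}|.\tag{11}$$
This property is preserved when all positions and velocities are multiplied by the same positive number.

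Let $\psi(s):=\sqrt{s(1-s)}$. For a probability distribution $\pi$ on $E$, define
$$F_j^\pi(u):=\pi\{a:x_j^a\le u\},\qquad G_j:=\int_{\mathbb R}\psi(F_j^\pi(u))\,du,\qquad V(\pi):=\sum_jG_j^2.$$
We write $\dot G_j$ and $\dot V(\pi)$ for the right derivatives at $t=0$ when the positions are $x^a+tv^a$ and $\pi$ is fixed.

For another distribution $\nu$, let $W_j(\nu):=\int|F_j^\nu-F_j^\pi|\,du$. We have
$$\mathbb E_{\nu\otimes\nu'}|x_j^a-x_j^{a'}|=\int\big(F_j^\nu+F_j^{\nu'}-2F_j^\nu F_j^{\nu'}\big)du.$$
The integrand is $1$-Lipschitz in each distribution function, and $\psi\le1/2$. Hence
$$\Big|\mathbb E_{\nu\otimes\nu'}|x_j^a-x_j^{a'}|-z_j\Big|\le W_j(\nu)+W_j(\nu'),\qquad z_j:=2\int\psi(F_j^\pi)^2du\le G_j.\tag{12}$$

For each $i$, sort the support of $\pi$ by increasing $x_i^a$, breaking ties by increasing $v_i^a$ and then arbitrarily. Divide $[0,1]$ in this order into consecutive closed intervals $I_i(a)$ of lengths $\pi(a)$. Define
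$$\nu_i^-(a):=\int_{I_i(a)\cap[0,1/2]}2|\psi'|\,ds,\qquad\nu_i^+(a):=\int_{I_i(a)\cap[1/2,1]}2|\psi'|\,ds.$$
These are probability distributions because $2\psi(1/2)=1$. The first lemma is the source of the factor $1/2$.

**Lemma 1.** *We have $\mathrm{KL}(\nu_i^\pm\|\pi)\le\log4$. Moreover, every coupling $Q_i$ of $\nu_i^+$ and $\nu_i^-$ satisfies*
$$\dot G_i\le d^iG_i+\frac12\,\mathbb E_{Q_i}\sum_jb^{ij}|x_j^a-x_j^{a'}|.\tag{13}$$

Call $\pi$ *optimal* if it maximizes $H(\pi)-V(\pi)$ over all distributions on $E$. An optimal distribution exists by compactness.

**Lemma 2.** *If $\pi$ is optimal, then every distribution $\nu$ on its support satisfies*
$$\sum_jW_j(\nu)^2\le\mathrm{KL}(\nu\|\pi).$$

**Lemma 3.** *Let $\alpha_p\in\mathbb R$ and $c_p\ge0$. Suppose that, for each $p$, every optimal distribution of every configuration for $(D_p,B_p)$ satisfies*
$$\dot V(\pi)\le2\alpha_pV(\pi)+c_p.$$
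*Then all admissible modes satisfy $h(f_\sigma,K)\le n\max\{\mathrm{av}_\sigma[\alpha_p],0\}+\mathrm{av}_\sigma[c_p]$.*

### B. Codes and inner products

The next lemma provides a map with zero diagonal derivatives that is nevertheless close to $x\mapsto\kappa x$ on a large cone.

**Lemma 4.** *Let $\theta$, $\kappa$, and $N$ be as in Theorem 2. There are a set $\mathcal C\subset\{-1,1\}^N$ with $\log\#\mathcal C\ge\theta^2N/4$ and a $C^\infty$ map $g:\mathbb R^N\to\mathbb R^N$ with $\partial_ig_i=0$ and $|\partial_jg_i|\le1/N$, such that*
$$|g(sy)-\kappa sy|_\infty\le e^{-s/2}$$
*for all $s\ge0$ and all $y\in Y:=\{\mathbf 1+\sum_{k\ge1}\theta^kc_k:\ c_k\in\mathcal C\}$.*

**Lemma 5.** *Let $\phi,\phi'$ be independent, identically distributed random vectors taking finitely many values in the unit ball of a real Hilbert space. Suppose that $\mathbb E\|P\phi\|^2\ge1/e$ for an orthogonal projection $P$ of rank at most $n$. Then, for $0<\beta\le1/7$,*
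$$\Pr\{\langle\phi,\phi'\rangle>\beta/2\}\ge\tfrac14\,\beta^{98\beta^2n+5}.$$

### C. Proof of Theorem 1

Let $\pi$ be optimal for a configuration for $(D,B)$, and let $r_i$ be the Euclidean norm of row $i$ of $B$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
$$\sum_jb^{ij}W_j(\nu_i^\pm)\le r_i\sqrt{\log4}.$$
Take the product coupling in (13) and apply (12). This yields
$$\dot G_i\le d^iG_i+\frac12\sum_jb^{ij}G_j+r_i\sqrt{\log4}.$$
Multiplying by $2G_i$ and summing over $i$, we obtain
$$\dot V\le2\mu(D+\tfrac12B)V+2\|B\|_F\sqrt{V\log4}\le2\big(\mu(D+\tfrac12B)+\delta\big)V+\frac{\|B\|_F^2\log2}{\delta}.\tag{14}$$
Lemma 3 now gives (4). ∎

### D. Proof of Theorem 2

Let $x^{(k)}\in\mathbb R^N$ be the state of group $k$. With $g$ from Lemma 4, define
$$f_p^{(k)}(x):=\bar d_p^kx^{(k)}+\sum_{l=1}^m\bar b_p^{kl}g(x^{(l)}).$$
These modes are smooth and admissible. They have a common Lipschitz constant $L'$ in the $\infty$-norm.

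For $y\in Y$, the curve $X_y(t):=w(t)\otimes y$ is an approximate solution. Indeed, away from switches,
$$|\dot X_y(t)-f_{\sigma(t)}(X_y(t))|_\infty\le\omega(t):=\bar b\,e^{-\min_kw_k(t)/2},$$
where $\bar b$ is the largest row sum of the matrices $\bar B_p$. By the assumption on $w$, the function $\omega$ decays doubly exponentially. Hence $R:=\int_0^\infty e^{L't}\omega(t)\,dt$ is finite.

Fix $T$ and solve (1) backward from $x(T)=X_y(T)$. Grönwall's inequality gives $|x(0)-X_y(0)|_\infty\le R$. Since $|y|_\infty\le2$, every centered cube $K$ of radius at least $R+2|w(0)|_\infty$ satisfies
$$w(T)\otimes y\in\xi_\sigma(T,K)\qquad\text{for all }y\in Y,\ T\ge0.$$

For large $T$, let $q:=\lfloor\log|w(T)|_\infty/\log(1/\theta)\rfloor$. If the digit sequences of $y,y'\in Y$ first differ at an index $k\le q$, then
$$|y-y'|_\infty\ge2\theta^k(1-2\theta)\ge\theta^q,$$
so $|X_y(T)-X_{y'}(T)|_\infty\ge1$. Therefore $\mathrm{sep}(T,1)\ge(\#\mathcal C)^q$, and (8) follows. ∎

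### E. Proof of Theorem 3

For (10), apply Theorem 2 with $m=1$, $\theta=\eta/12$, and $w(t)=e^{\eta t/2}$.

For (9), fix $\zeta:=10^{-4}$. If $\eta>\zeta^3/5$, then (9) follows from (4) with $\delta=\eta$. Assume from now on that $\eta\le\zeta^3/5$, and let
$$V_*:=C_0\big(n\eta^2\log(1/\eta)+\eta^{-2}\big)$$
with an absolute constant $C_0\ge1$ chosen in Step 3. We claim that every optimal $\pi$ with $V(\pi)\ge V_*$ satisfies $\dot V(\pi)\le0$. If instead $V(\pi)<V_*$, then (14) with $\delta=\eta$ gives $\dot V(\pi)\le4\eta V_*+1/\eta$. So the claim and Lemma 3, with $\alpha_p=0$, imply (9).

To prove the claim, we improve on the product coupling by matching points that are unusually close.

*Step 1: Normalization.* Let $V_0:=V(\pi)\ge V_*$, so that $V_0^{-1/2}\le\eta$. Discard the points of zero mass, and divide all positions and velocities by $\sqrt{V_0/n}$. In these units, Lemma 2 and the Cauchy–Schwarz inequality give
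$$\frac1n\sum_jG_j^2=1,\qquad\frac1n\sum_jG_j\le1,\qquad\frac1n\sum_jW_j(\nu)\le\sqrt{\frac{\mathrm{KL}(\nu\|\pi)}{V_0}}.\tag{15}$$
Let $\Delta(a,a'):=\frac1n|x^a-x^{a'}|_1$ and $z:=\frac1n\sum_jz_j\le1$. By (12),
$$|\mathbb E_{\nu\otimes\nu'}\Delta-z|\le\frac{\sqrt{\mathrm{KL}(\nu\|\pi)}+\sqrt{\mathrm{KL}(\nu'\|\pi)}}{\sqrt{V_0}}.\tag{16}$$
By (13), it suffices to find couplings $Q_i$ of $\nu_i^+$ and $\nu_i^-$ such that
$$\frac1n\sum_iG_i\,\mathbb E_{Q_i}\Delta\le1-2\eta.\tag{17}$$
Product couplings satisfy $\mathbb E\Delta\le z+3\eta$, which proves (17) if $z\le1-\zeta^3$. Hence we assume that $z>1-\zeta^3$.

Fix $a$, and let $\nu$ be $\pi$ conditioned on $\{a':\Delta(a,a')<1/4\}$. Then $\mathbb E_{\nu\otimes\nu}\Delta\le1/2$, so (16) forces $\mathrm{KL}(\nu\|\pi)\ge V_0/25$. Thus
$$\pi\{a':\Delta(a,a')<1/4\}\le e^{-V_0/25}\le\zeta.\tag{18}$$
In particular, every point has mass at most $\zeta$.

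*Step 2: Approximation by two-valued coordinates.* Consider functions on $\{1,\dots,n\}\times\mathbb R$ with the Hilbert norm $\|\phi\|^2:=\frac1n\sum_j\int\phi(j,u)^2du$. Define
$$\phi_a(j,u):=F_j^\pi(u)-1_{\{x_j^a\le u\}},\qquad\text{so that}\qquad\Delta(a,a')=\|\phi_a-\phi_{a'}\|^2.$$
Let $M_j:=\{u:|F_j^\pi(u)-1/2|\le\zeta\}$. Since $\psi(F_j^\pi)\ge1/3$ on $M_j$, its length is at most $3G_j$.

Set $\chi_j(a):=1$ if $I_j(a)\subset[\frac12+\zeta,1]$, set $\chi_j(a):=-1$ if $I_j(a)\subset[0,\frac12-\zeta]$, and set $\chi_j(a):=0$ otherwise. Then $\pi\{\chi_j=0\}\le4\zeta$. Define
$$\bar\phi_a(j,u):=\tfrac12\chi_j(a)1_{M_j}(u).$$
These vectors lie in a subspace of dimension at most $n$, and $\|\bar\phi_a\|^2\le3/4$. We estimate $\mathbb E_\pi(\phi_a-\bar\phi_a)^2$ at each $(j,u)$, writing $F:=F_j^\pi(u)$.

- Let $u\in M_j$. Then $\chi_j(a)=1$ implies $x_j^a>u$, and $\chi_j(a)=-1$ implies $x_j^a\le u$. In both cases $|\phi_a-\bar\phi_a|\le\zeta$. The expectation is therefore at most $\zeta^2+4\zeta\le5\zeta$.
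- Let $u\notin M_j$. Then $1-2\psi(F)\ge2(F-\frac12)^2\ge2\zeta^2$. The expectation equals $\psi(F)^2$, which is at most $\psi(F)(1-2\psi(F))/(4\zeta^2)$.

Since $\int\psi(F)(1-2\psi(F))\,du=G_j-z_j$, we obtain
$$\mathbb E_\pi\|\phi_a-\bar\phi_a\|^2\le15\zeta+\frac{1-z}{4\zeta^2}\le16\zeta.$$
Call $a$ *good* if $\|\phi_a-\bar\phi_a\|^2\le0.01$. Good points satisfy $\|\phi_a\|\le1$. By Markov's inequality, their total mass is at least $1/2$.

The function $|\phi_a-\phi_{a'}|$ takes only the values $0$ and $1$. Also, $|\bar\phi_a-\bar\phi_{a'}|\le1/2$ at $(j,u)$ unless $u\in M_j$ and $\chi_j(a)\chi_j(a')=-1$. Outside this exceptional set, we therefore have
$$(\phi_a-\phi_{a'})^2\le8(\phi_a-\bar\phi_a)^2+8(\phi_{a'}-\bar\phi_{a'})^2.$$
Integrating shows that good points with $\Delta(a,a')\ge1/4$ satisfy
$$\frac1n\sum_{j:\ \chi_j(a)\chi_j(a')=-1}G_j\ge\frac{0.25-0.16}{3}=0.03.\tag{19}$$

*Step 3: A matching.* Let $\beta:=4200\,\eta/\zeta\le1/7$. Call a pair of good points an *edge* if $\Delta(a,a')\ge1/4$ and $\langle\phi_a,\phi_{a'}\rangle>\beta/2$. We show that every set $S$ of good points with $\pi(S)\ge1/4$ contains an edge.

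Let $\nu$ be $\pi$ conditioned on $S$. By (16),
$$2\,\mathbb E_\nu\|\phi_a\|^2\ge\mathbb E_{\nu\otimes\nu}\Delta\ge z-3\eta\ge0.8.$$
The projection $P$ onto the span of the vectors $\bar\phi_a$ thus satisfies $\mathbb E_\nu\|P\phi_a\|^2\ge0.4-0.01>1/e$. By Lemma 5 and (18), a pair drawn from $\nu\otimes\nu$ is an edge with probability at least
$$\tfrac14\beta^{98\beta^2n+5}-4e^{-V_0/25}.$$
Since $\beta/\eta$ is an absolute constant and $\log(1/\beta)\le\log(1/\eta)\le\eta^{-2}$, this is positive for a sufficiently large absolute constant $C_0$.

Consider symmetric functions $Q:E\times E\to[0,\infty)$ that are supported on edges and satisfy $\sum_{a'}Q(a,a')\le\pi(a)$. Choose one of largest total mass. The good points at which the inequality is strict contain no edge, so their mass is less than $1/4$. Hence $Q$ has total mass at least $1/4$.

*Step 4: The couplings.* Define
$$Q_i'(a,a'):=\zeta\,Q(a,a')\,1_{\{\chi_i(a)=1,\ \chi_i(a')=-1\}},$$
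and let $q_i\le\zeta$ be its total mass. By (19) and the symmetry of $Q$,
$$\frac1n\sum_iG_iq_i\ge\frac\zeta2\cdot\frac14\cdot0.03\ge\frac\zeta{300}.\tag{20}$$
Since $2|\psi'(s)|\ge4|s-\frac12|$, we have $\nu_i^\pm(a)\ge4\zeta\pi(a)$ whenever $\chi_i(a)=\pm1$. The marginals of $Q_i'$ are therefore dominated by $\nu_i^+$ and $\nu_i^-$. Subtract them and normalize to obtain distributions $\tilde\nu_i^\pm\le2\nu_i^\pm$. Then
$$Q_i:=Q_i'+(1-q_i)\,\tilde\nu_i^+\otimes\tilde\nu_i^-$$
is a coupling of $\nu_i^+$ and $\nu_i^-$. Using $s\log s\ge-1/e$, we also get
$$\mathrm{KL}(\tilde\nu_i^+\|\pi)\le\log2+2(\log4+1/e)<9.$$

The mean of $\phi_a(j,u)$ under $\nu$ is $F_j^\pi(u)-F_j^\nu(u)$. Hence (15) gives, for all $\nu,\nu'$,
$$|\mathbb E_{\nu\otimes\nu'}\langle\phi_a,\phi_{a'}\rangle|\le\frac1n\sum_jW_j(\nu)\le\eta\sqrt{\mathrm{KL}(\nu\|\pi)}.$$
The mean inner product is thus at most $1.2\eta$ under $\nu_i^+\otimes\nu_i^-$, and at least $\beta q_i/2-3\eta$ under $Q_i$. These two measures have the same marginals, so
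$$\mathbb E_{Q_i}\Delta\le\mathbb E_{\nu_i^+\otimes\nu_i^-}\Delta+2.4\eta+6\eta-\beta q_i\le1+12\eta-\beta q_i.$$
By (15) and (20), the left-hand side of (17) is at most $1+12\eta-\beta\zeta/300=1-2\eta$. This proves the claim. ∎

## VII. Conclusion

For switched networks of scalar subsystems, the Euclidean network-level entropy bound holds with halved gains, up to a Frobenius-norm remainder, and fails with any smaller factor. For large time-invariant all-to-all networks, the worst-case entropy per subsystem is cubic in the distance below the threshold, up to logarithmic factors.

We have not determined these logarithmic factors, the exact growth of $h_n^*(1/2)$, or the optimal factor for subsystems of higher dimension.

## Appendix: Proofs of technical lemmas

### A. Proof of Lemma 1

Apply Jensen's inequality on each interval $I_i(a)$, use the symmetry of $\psi$, and substitute $u=2\psi(s)$. This gives
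$$\mathrm{KL}(\nu_i^\pm\|\pi)\le\int_0^{1/2}2\psi'\log(2\psi')\,ds=\int_0^1\log\frac{2\sqrt{1-u^2}}{u}\,du=\log4.$$

Let $a_1,a_2,\dots$ be the sorted support, with $I_i(a_k)=[s_{k-1},s_k]$. Summation by parts gives
$$G_i=\sum_k\big(\psi(s_{k-1})-\psi(s_k)\big)x_i^{a_k}=\tfrac12\big(\mathbb E_{\nu_i^+}x_i^a-\mathbb E_{\nu_i^-}x_i^a\big).\tag{21}$$
The same ordering is valid for $x_i^a+tv_i^a$ when $t\ge0$ is small. Hence $\dot G_i=\frac12\mathbb E_{Q_i}(v_i^a-v_i^{a'})$. If $\nu_i^+(a)>0$ and $\nu_i^-(a')>0$, then $x_i^a\ge x_i^{a'}$. So (11) applies to every pair in the support of $Q_i$, and (13) follows from (21). ∎

### B. Proof of Lemma 2

Let $\pi_t:=\pi+t(\nu-\pi)$. For $t<1$, including small negative $t$, this is a distribution with the same support as $\pi$. Both $H(\pi_t)$ and $V(\pi_t)$ are smooth on this interval and continuous at $t=1$.

Fix $j$, and let $G(t)$ be the value of $G_j$ at $\pi_t$. Write $\varphi:=F_j^\nu-F_j^\pi$. Below, $\psi$ and its derivatives are evaluated at $F_j^{\pi_t}$, and integrals are over $\{0<F_j^\pi<1\}$. We have $G'=\int\psi'\varphi$ and $G''=\int\psi''\varphi^2$. The identity $\psi'^2+\psi\psi''=-1$ and two applications of the Cauchy–Schwarz inequality give
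$$\tfrac12(G^2)''=G'^2+GG''\le G\int\frac{\psi'^2+\psi\psi''}{\psi}\varphi^2=-G\int\frac{\varphi^2}{\psi}\le-W_j(\nu)^2.$$
Summing over $j$ and applying Taylor's formula, we get
$$V(\nu)\le V(\pi)+\tfrac{d}{dt}V(\pi_t)\big|_{t=0}-\sum_jW_j(\nu)^2.$$
A direct computation gives
$$H(\nu)=H(\pi)+\tfrac{d}{dt}H(\pi_t)\big|_{t=0}-\mathrm{KL}(\nu\|\pi).$$
As $\pi$ is optimal, the two derivatives are equal and $H(\nu)-V(\nu)\le H(\pi)-V(\pi)$. Subtraction proves the lemma. ∎

### C. Proof of Lemma 3

First, we compare $\Psi:=\max_\pi(H(\pi)-V(\pi))$ with the largest number $M$ of points in one half-open unit cube of the integer grid. We claim that
$$\log M-n/4\le\Psi\le\log M+2n.\tag{22}$$
For the lower bound, take the uniform distribution on such a cube, for which $G_j\le1/2$.

For the upper bound, any $\pi$ satisfies $H(\pi)\le\log M+\sum_jH(\lfloor x_j^a\rfloor)$. Let $u_j$ be a median of $x_j^a$, and let $Z:=\lfloor x_j^a\rfloor-\lfloor u_j\rfloor$. Then
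$$\mathbb E|Z|\le1+\int\min\{F_j^\pi,1-F_j^\pi\}\,du\le1+G_j.$$
Comparison with the distribution $2^{-|k|}/3$ on the integers gives
$$H(Z)\le\log3+(1+G_j)\log2\le G_j^2+2.$$
This proves (22).

Second, we follow $\Psi$ along solutions. Fix $T,\varepsilon,\tau>0$, and define
$$A(t):=\sum_p\alpha_p\tau_p(t),\qquad A^*(T):=\max_{[0,T]}A,\qquad r(t):=\varepsilon e^{-L\tau}e^{A(t)-A^*(T)}.$$
For a finite set $E\subset K$, let $\Psi(t,E)$ be the value of $\Psi$ for the positions $\xi_\sigma(t,a)/r(t)$, $a\in E$. It is continuous in $t$.

By (2), these positions and the velocities $f_{\sigma(t)}(\xi_\sigma(t,a))/r(t)$ form a configuration for the active mode. Let $\pi$ be optimal at time $t$, and keep it fixed. By (21), $V(\pi)$ is locally Lipschitz and homogeneous of degree two in the positions. Its right derivative along the rescaled solutions is therefore
$$\dot V(\pi)-2\alpha_{\sigma(t)}V(\pi)\le c_{\sigma(t)}.$$
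So the lower right Dini derivative of $\Psi(\cdot,E)$ is at least $-c_{\sigma(t)}$. Consequently,
$$\Psi(t+\tau,E)\ge\Psi(t,E)-\int_t^{t+\tau}c_{\sigma(s)}\,ds.\tag{23}$$

Finally, let $E$ be $(T,\varepsilon)$-separated. The set $K$ meets at most $(2+\mathrm{diam}(K)/r(0))^n$ grid cubes of side $r(0)$. Let $E_0$ be the part of $E$ in the most populated one.

Suppose that $E_k$ lies in one rescaled unit cube at time $k\tau$, and that $(k+1)\tau\le T$. By (22) and (23), some nonempty $E_{k+1}\subset E_k$ lies in one rescaled unit cube at time $(k+1)\tau$ and satisfies
$$\log\#E_{k+1}\ge\log\#E_k-3n-\int_{k\tau}^{(k+1)\tau}c_{\sigma(s)}\,ds.$$
Solutions from the last of these sets are at distance less than $\varepsilon e^{-L\tau}$ at all times $k\tau\le T$. They are thus at distance less than $\varepsilon$ throughout $[0,T]$, so that set is a single point. It follows that
$$\log\#E\le n\log\Big(2+\frac{\mathrm{diam}(K)\,e^{L\tau+A^*(T)}}{\varepsilon}\Big)+\int_0^Tc_{\sigma(s)}\,ds+\frac{3nT}{\tau}.$$
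We have $\limsup_{T\to\infty}A^*(T)/T\le\max\{\mathrm{av}_\sigma[\alpha_p],0\}$. Divide by $T$, let $T\to\infty$, and then let $\tau\to\infty$. ∎

### D. Proof of Lemma 4

First, we choose the code. Starting from $\mathbf 1$, greedily select vectors in $\{-1,1\}^N$ whose pairwise inner products have absolute value at most $\theta N$. By Hoeffding's inequality, each selected vector excludes a fraction of at most $2e^{-\theta^2N/2}$ of all vectors. Let $\mathcal C$ consist of the selected vectors other than $\mathbf 1$. As $\theta^2N\ge8$,
$$\#\mathcal C\ge\tfrac12e^{\theta^2N/2}-1\ge e^{\theta^2N/4}.$$

Second, we show that any two points $x=sy$ and $x'=s'y'$ of the cone $\hat Y:=\{sy:s\ge0,\ y\in Y\}$ satisfy
$$\frac1N\sum_{j\ne i}|x_j-x_j'|\ge(\tfrac12-5\theta)|x-x'|_\infty\qquad\text{for all }i.\tag{24}$$
We may assume that $\alpha:=s-s'\ge0$. If the digits of $y$ and $y'$ first differ at index $k$, call those digits $c,c'$ and set $\beta:=s'\theta^k$. If $y=y'$, take any distinct $c,c'\in\mathcal C$ and set $\beta:=0$. Let
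$$v:=\alpha\mathbf 1+\beta(c-c'),\qquad R:=\alpha+2\beta.$$
From $x-x'=\alpha y+s'(y-y')$, we get $|x-x'-v|_\infty\le2\theta R$. Since $|v|_\infty\le R$, this gives $R\ge(1-2\theta)|x-x'|_\infty$.

The numbers $(1+c_jc_j'+c_j-c_j')/2$ equal $\pm1$. Pairing $v$ with them yields
$$|v|_1\ge\frac\alpha2\big(N+\langle c,c'\rangle+\langle\mathbf 1,c-c'\rangle\big)+\beta\big(N-\langle c,c'\rangle\big)\ge\frac{1-3\theta}2NR.$$
Hence
$$\frac1N|x-x'|_1\ge(\tfrac12-\tfrac72\theta)R\ge(\tfrac12-\tfrac92\theta)|x-x'|_\infty.$$
Dropping coordinate $i$ and using $1/N\le\theta/2$ proves (24).

Third, we extend from the cone by McShane's formula:
$$g_i^0(x):=\inf_{x'\in\hat Y}\Big(\kappa x_i'+\frac{1-\theta}N\sum_{j\ne i}|x_j-x_j'|\Big).$$
Since $\kappa\le(1-\theta)(\frac12-5\theta)$, (24) shows that $g_i^0(x)=\kappa x_i$ on $\hat Y$. The function $g_i^0$ is finite, does not depend on $x_i$, and is $(1-\theta)/N$-Lipschitz in each other variable.

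Finally, we smooth $g_i^0$, viewed as a function of $x\in\mathbb R^{N-1}$. Take a locally finite smooth partition of unity $(\omega_l)_{l\ge1}$ with compact supports. For each $l$, choose a mollification $g_{i,l}$ of $g_i^0$ such that, on the support of $\omega_l$,
$$|g_{i,l}-g_i^0|\le e^{-|x|_\infty},\qquad|\nabla\omega_l|_\infty\,|g_{i,l}-g_i^0|\le2^{-l}\theta/N.$$
Let $g_i:=\sum_l\omega_lg_{i,l}$. Mollification preserves the Lipschitz bounds, so
$$|\partial_jg_i|=\Big|\sum_l\omega_l\,\partial_jg_{i,l}+\sum_l(g_{i,l}-g_i^0)\,\partial_j\omega_l\Big|\le\frac1N.$$
Every coordinate of $y\in Y$ is at least $1/2$. Therefore $|g_i(sy)-\kappa sy_i|\le e^{-s/2}$. ∎

### E. Proof of Lemma 5

Let $k:=\lceil49\beta^2n\rceil\le n$, and define
$$m_l:=\mathbb E\langle\phi,\phi'\rangle^l=\|\mathbb E\,\phi^{\otimes l}\|^2\ge0.$$
The tensor $v:=(P\phi)^{\otimes k}$ lies in a space of dimension at most $\binom{n+k-1}k\le(2en/k)^k$. By Jensen's inequality, $\mathbb E\,vv^\top$ has trace at least $e^{-k}$. Hence
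$$m_{2k}\ge\|\mathbb E(P\phi)^{\otimes2k}\|^2=\|\mathbb E\,vv^\top\|_F^2\ge\Big(\frac{k}{2e^3n}\Big)^k\ge\beta^{2k}.$$
Jensen's inequality also gives $m_{2k+2}\ge m_{2k}^{1+1/k}\ge\beta^2m_{2k}$.

Consider the polynomial
$$q(s):=s^{2k}(s+\beta)^2(s-\beta/2)=s^{2k+3}+\tfrac32\beta s^{2k+2}-\tfrac12\beta^3s^{2k}.$$
The moment bounds give $\mathbb E\,q(\langle\phi,\phi'\rangle)\ge\beta^3m_{2k}\ge\beta^{2k+3}$. On the other hand, $q\le0$ for $s\le\beta/2$, and $q\le4$ on $[-1,1]$. Thus
$$\Pr\{\langle\phi,\phi'\rangle>\beta/2\}\ge\beta^{2k+3}/4.$$
Since $2k+3\le98\beta^2n+5$, the lemma follows. ∎
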